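# Algorithmic Impact Survives Misspecification: A Sharp Implementation Theorem for Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wojtowicz, Si, Doshi-Velez, and Procaccia showed that a logistic model can attain every interior point of the set of feasible welfare impacts, provided it scores options with the same features in which utilities are linear. We remove this hypothesis. Suppose the feasible set has dimension $d$, and a model class can give any one preference a $1-\varepsilon$ share of its ideal welfare, where $\varepsilon<1/d$. If the class is convex and contains the zero score, then every interior point of the feasible set scaled by $1-d\varepsilon$ is attained exactly by a single model. This factor is optimal for every $d$ and $\varepsilon$. The theorem allows any query distribution and any continuous monotone choice rule, and it extends to nonconvex classes by merging $d$ models. For linear heads, we give a necessary and sufficient sign condition for attaining the whole interior, and show that the parameters implementing each impact then form a connected manifold. We apply these results to strategyproof mechanisms and welfare floors, and extend them to sequential decisions.

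## 1 Introduction

An AI system that serves many people must strike a compromise among them. A planner may know which compromise is desirable and still be unable to deploy it, because the available models express only some behaviors.

Wojtowicz et al. (2026) identified a setting in which this difficulty disappears. They summarize a model by its *impact*, a vector that determines every agent's welfare. Their main result (their Theorem 1) shows that the impact map of a logistic model is a diffeomorphism onto the relative interior of a zonotope, which is also the set of impacts of all policies. The planner can therefore choose an impact first and recover a model afterward.

That theorem requires the model and the agents to share one feature map. The assumption is central to the proof, because it makes the impact map the gradient of a convex function. It fails when the model omits something people care about, or when training changes the representation, and the authors list both cases as limitations. Without it, the attainable impacts need not form a convex set, so serving each preference well does not evidently help with reaching a compromise. We show that it does:

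> *A model class that can serve every preference separately can also implement compromises among them. In the worst case, doing so with a single model multiplies the representation error by exactly the dimension of the impact space.*

**Contributions:** Theorem 1 in Section 4 proves this statement, with a matching lower bound, and shows how lotteries over models reduce the loss. Theorem 2 determines exactly which linear heads satisfy the zonotope and diffeomorphism conclusions of Wojtowicz et al., recovering their setting as a special case. Section 5 implements scaled strategyproof mechanisms with misspecified models. Section 6 gives a sharp guarantee for welfare floors under arbitrary utilities (Theorem 3). Section 7 shows that larger menus and sequential decisions require a stronger notion of error, and proves the sharp bound for that notion (Theorem 4). All proofs are in the appendices.

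## 2 Related Work

**Impact Geometry with Shared Features.** The framework of Wojtowicz et al. (2026) builds on linear social choice (Ge et al., 2024). Their geometric theorem is a form of the mean parameterization of exponential families (Wainwright and Jordan, 2008), also known as Birch's theorem. Straszak and Vishnoi (2019) and Bürgisser et al. (2020) bound the parameter norms needed in that correspondence. In all these results, the features being averaged also define the model.

**Mismatched Features.** Müller and Regensburger (2012), using degree theory, and Müller, Hofbauer, and Regensburger (2019) extend Birch's theorem to exponential maps with two different feature matrices of equal rank. This is the closest mathematical precedent. The sign condition in our Theorem 2 is the counterpart of the closure condition in the latter paper, and we regard the equal-rank case of Theorem 2 as an adaptation of their work. Bihan (2026) computes the degree of square sparse polynomial maps from sign data. Our main theorem concerns classes that may violate such sign conditions, and it bounds how much of the image is lost. For a single reward, Mei et al. (2023) showed that preserving the order of actions can matter more than approximating their values.

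**Mixtures and Merged Models.** Constrained learning often obtains feasibility by randomizing over predictors (Agarwal et al., 2018; Cotter et al., 2019). Other work controls duality gaps through richness assumptions on the class (Chamon et al., 2023; Rahimi et al., 2026). Ramé et al. (2023) propose tracing a Pareto frontier by interpolating specialized models. We use the same idea at the level of scores, and assume only a bound on the specialists' regret.

## 3 Preliminaries

### 3.1 Feasible Impacts

Binary queries $z\in Z$ are drawn from a distribution $q$, which need not have finite support. Each query has a feature difference $\alpha_z\in\mathbb R^k$, with $A=\mathbb E\|\alpha_z\|<\infty$. An agent with preference $u$ values the first option over the second by $\alpha_z^\top u$.

We restrict to the smallest subspace containing $\alpha_z$ almost surely, project preferences onto it, and identify it with $\mathbb R^d$, where $d\ge1$. Arbitrary integrable utilities of $N$ agents fit this setting with $d\le N$: let $\alpha_z$ list their $N$ utility differences.

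A policy $\pi:Z\to[0,1]$ gives the probability of choosing the first option. Its impact is $p=\mathbb E[\alpha_z(\pi(z)-\frac12)]$, and preference $u$ receives welfare $u^\top p$ relative to a coin flip. The set $K$ of impacts of all measurable policies is convex and origin-symmetric, and it is a zonotope when $Z$ is finite. Its support function is the ideal welfare
$$h(u)=\tfrac12\,\mathbb E|\alpha_z^\top u|,$$
which is a norm. Hence, for $c>0$,
$$\operatorname{int}(cK)=\{p:\ u^\top p<c\,h(u)\text{ for all }u\ne0\}.\tag{1}$$

### 3.2 Models and Representation Error

A model is a measurable score $f:Z\to\mathbb R$. It chooses the first option with probability $\sigma_z(f(z))$, where the link $\sigma_z:\mathbb R\to[0,1]$ is continuous and nondecreasing, and depends measurably on $z$. Examples include the logistic and probit links, with or without an offset from a reference model. The impact of $f$ is
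$$\psi(f)=\mathbb E\big[\alpha_z\big(\sigma_z(f(z))-\tfrac12\big)\big].$$
Fix a nonempty class $\mathcal F$ of scores and write $\Psi=\psi(\mathcal F)$. We assume no relation between $\mathcal F$ and $\alpha$.

**Definition 1.** The **regret** of $f$ for preference $u$ is $L(u,f)=h(u)-u^\top\psi(f)$. The regret of the class and its **representation error** are
$$\rho(u)=\inf_{f\in\mathcal F}L(u,f),\qquad \varepsilon=\sup_{u\ne0}\frac{\rho(u)}{h(u)}.$$

**Definition 2.** A **$j$-merge** is a score $\sum_{i=1}^j c_if_i$ with $f_i\in\mathcal F$, $c_i\ge0$, and $\sum_i c_i\le1$.

If $\mathcal F$ is convex and contains $0$, then it contains all its merges. This covers linear heads on any representation and kernel models, with or without a norm bound. For networks of fixed depth and width $W$ with a linear output layer, a $j$-merge is one network of width $jW$.

## 4 Framework: Implementation Without a Shared Representation

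The function $\rho$ depends only on the closed convex hull of $\Psi$. Our main theorem shows that it nevertheless guarantees a region inside $\Psi$ itself.

**Theorem 1.** *For any query distribution, links, and class $\mathcal F$ as in Section 3, the following hold.*

1. *If $u^\top p<h(u)-d\rho(u)$ for all $u\ne0$, then $p=\psi(f)$ for some $d$-merge $f$. In particular, if $\mathcal F$ is convex, $0\in\mathcal F$, and $\varepsilon<1/d$, then*
$$\operatorname{int}\big((1-d\varepsilon)K\big)\subseteq\Psi\subseteq K.$$

2. *More generally, let $r\ge1$ be an integer and $j=\lceil d/r\rceil$. If $u^\top p<h(u)-j\rho(u)$ for all $u\neq0$, then $p$ is the expected impact of a lottery over at most $r$ models, each a $j$-merge. When $j\varepsilon<1$, this applies to all of $\operatorname{int}((1-j\varepsilon)K)$.*

3. *For every $d\ge1$ and $\varepsilon\in(0,1/d]$, there is an instance with $2d$ queries, the logistic link, and a linear space $\mathcal F$ of representation error $\varepsilon$, with the following property. For all $r\geq 1$ and $c>1-d\varepsilon/r$, some point of $\operatorname{int}(cK)$ is attained by no lottery over $r$ models in $\mathcal F$.*

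Thus the factor $1-d\varepsilon$ is optimal, and the lottery bound is optimal whenever $r$ divides $d$.

The proof assigns a near-optimal specialist to each vertex of a fine triangulation of the sphere of preferences, and interpolates their scores. At most $d$ specialists are active at any preference. On each query their average does no worse than the worst of them, so its regret is at most the sum of theirs. A fixed-point argument then fills in the interior.

For linear heads, the case $\varepsilon=0$ has a complete description. Call $u$ *generic* if $\alpha_z^\top u\ne0$ for every $z$.

**Theorem 2.** *Let $Z$ be finite, with $q(z)>0$ and $\alpha_z\ne0$ for all $z$. Let each $\sigma_z$ be smooth, with positive derivative and limits $0$ and $1$. Let $\mathcal F=\{z\mapsto\beta_z^\top\omega:\omega\in\mathbb R^m\}$, where the $\beta_z$ span $\mathbb R^m$, and regard $\psi$ as a function of $\omega$. The following are equivalent.*

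- *(a) $\varepsilon=0$.*
- *(b) For every generic $u$ there is $\omega$ with $\operatorname{sign}(\beta_z^\top\omega)=\operatorname{sign}(\alpha_z^\top u)$ for all $z$.*
- *(c) $\operatorname{cl}\Psi=K$.*
- *(d) $\Psi=\operatorname{int}K$.*

*When they hold, the Jacobian of $\psi$ has rank $d$ everywhere, and $\psi^{-1}(p)$ is a connected manifold of dimension $m-d$ for every $p\in\operatorname{int}K$. Consequently, $\psi$ is a diffeomorphism onto $\operatorname{int}K$ if and only if (b) holds and $m=d$.*

Queries with $q(z)=0$ or $\alpha_z=0$ do not affect impact and can be discarded. Taking $\beta_z=\alpha_z$ and $\omega=u$ in (b) therefore recovers the zonotope and diffeomorphism statements of Wojtowicz et al. Condition (b) is witnessed by finitely many strict inequalities, so those statements also remain exactly true under small perturbations of the model's features.

Regret measures only the quality of a model's decisions. If the class also approximates utility differences numerically, the dimension drops out.

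**Proposition 1.** *Let the link be logistic, let $\mathcal F$ be a linear space, and put*
$$\varepsilon_1=\sup_{u\ne0}\ \inf_{f\in\mathcal F}\frac{\mathbb E|\alpha_z^\top u-f(z)|}{\mathbb E|\alpha_z^\top u|}.$$
*If $\varepsilon_1<\frac12$, then $\operatorname{int}((1-2\varepsilon_1)K)\subseteq\Psi$.*

## 5 Strategyproof Alignment with a Misspecified Model

Let the agents have preferences $\theta_1,\dots,\theta_N\in\mathbb R^d$. A mechanism assigns an expected impact $\bar\mu(\hat\theta)\in K$ to each profile of reports. It is *strategyproof* if each agent $n$ always maximizes $\theta_n^\top\bar\mu$ by reporting truthfully. Approximate implementation can destroy this property, because agents may steer the approximation error. Exact implementation of a fixed multiple preserves it.

**Corollary 1.** *Let $\mathcal F$ be convex with $0\in\mathcal F$, and let $0<c<1-d\varepsilon$. For every strategyproof mechanism $\bar\mu$, there is a strategyproof mechanism that always deploys a single model in $\mathcal F$ and gives every agent exactly $c$ times their welfare under $\bar\mu$.*

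This applies to the voting-by-issues rules and random dictatorships studied by Wojtowicz et al.

## 6 Welfare Floors Under Arbitrary Utilities

The error $\varepsilon$ ranges over all preferences, including ones that nobody holds. To meet welfare floors, it suffices to serve the weighted averages $\bar\theta_w=\sum_nw_n\theta_n$, for $w$ in the probability simplex $\Delta_N$.

**Theorem 3.** *Suppose $b\in\mathbb R^N$ satisfies*
$$w^\top b<h(\bar\theta_w)-d\rho(\bar\theta_w)\qquad\text{for all }w\in\Delta_N.$$
*Then some $d$-merge $f$ has $\theta_n^\top\psi(f)>b_n$ for every $n$.*

**Corollary 2.** *Suppose $\rho(\bar\theta_w)\le\delta$ for all $w\in\Delta_N$. For every $p\in K$ and $\xi>0$, some $d$-merge gives every agent $n$ welfare above $\theta_n^\top p-d\delta-\xi$. The coefficient $d$ cannot be lowered.*

For $N$ agents with arbitrary utilities, one merged model therefore matches any policy up to a loss of $N\delta+\xi$ per agent.

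## 7 Larger Menus and Sequential Decisions

Small regret is insufficient beyond binary choice. Consider one query with four options $y\in\{\pm1\}^2$, utilities $u^\top y$, and a softmax over the scores $\omega_1y_1+\omega_2y_1y_2$. The signs $y_1$ and $y_1y_2$ are independent, so the attainable impacts are
$$\{(a,ab):|a|,|b|<1\}.$$
Every vertex of $K=[-1,1]^2$ is a limit of such points, so the class has zero regret. Yet $(0,t)$ is not a limit of them for any $t\ne0$. To restore the theorem, we charge a model for ranking a bad action at or above *any* optimal action.

Consider a Markov decision process with horizon $H$, a fixed initial distribution, finitely many states (which record the time), finitely many actions, and rewards $u^\top\phi(s,a)$. A policy's impact is its expected total feature vector minus that of the uniformly random policy. Let $K$ be the convex set of impacts of all randomized policies, and let $h$ be its support function. We take preferences in $\operatorname{span}K\cong\mathbb R^d$, with $d\geq1$.

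A score $f$ defines the policy $\pi_f(a\mid s)\propto e^{f(s,a)}$, with impact $\psi(f)$. Let $Q_u^\star$ be the optimal action-value function, and let $D_u(s,a)=\max_{a'}Q_u^\star(s,a')-Q_u^\star(s,a)$.

**Definition 3.** Put
$$e_u(f,s)=\max\{D_u(s,a):\ f(s,a)\ge f(s,a^\star)\text{ for some }a^\star\text{ with }D_u(s,a^\star)=0\}.$$
The **ranking regret** and **ranking error** are
$$R(u,f)=\max_\pi\mathbb E_\pi\sum_{t=1}^He_u(f,s_t),\qquad\varepsilon_{\rm rank}=\sup_{u\ne0}\ \inf_{f\in\mathcal F}\frac{R(u,f)}{h(u)}.$$

**Theorem 4.** *If $\mathcal F$ is a linear space and $\varepsilon_{\rm rank}<1/d$, then*
$$\operatorname{int}\big((1-d\varepsilon_{\rm rank})K\big)\subseteq\psi(\mathcal F)\subseteq\operatorname{int}K,$$
*and the coefficient $d$ cannot be lowered. In particular, $\psi(\mathcal F)=\operatorname{int}K$ if, for each $u$, some $f\in\mathcal F$ scores all optimal actions strictly above all suboptimal actions at every state.*

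The last condition holds, for example, when $Q_u^\star\in\mathcal F$ for every $u$.

## 8 Limitations and Discussion

**Limitations.** Our proofs use fixed-point theorems and do not give efficient algorithms. When $r<d$ does not divide $d$, we locate the optimal lottery coefficient only between $d/r$ and $\lceil d/r\rceil$. The ranking condition in Theorem 4 is sufficient, and we do not claim it is necessary. We have not estimated these errors on data.

**Discussion.** Planning in impact space does not require a model that represents people's utilities. For binary choices, it is enough that the class makes good decisions for each preference in isolation. The lower bound shows how demanding this test must be: a class can achieve a $1-1/d$ share of every weighted objective of $d$ agents, while each of its models leaves some agent no better off than under a coin flip.

## Appendix A: Proofs for Section 4

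Write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb R^d$. The first two lemmas are standard. They are the variational inequality of Hartman and Stampacchia (1966) and a colored cover of the kind used in dimension theory (Ostrand, 1965).

**Lemma 1.** *Let $C$ be a nonempty compact convex set in Euclidean space, $P_C$ the projection onto it, and $T$ a continuous vector field on $C$. The map $x\mapsto P_C(x-T(x))$ has a fixed point, and every fixed point satisfies $T(x)^\top(y-x)\ge0$ for all $y\in C$. If $C$ is a ball centered at $0$ and $x^\top T(x)>0$ on its boundary, then every fixed point is a zero of $T$.*

*Proof.* Brouwer's theorem gives a fixed point, and the inequality is the optimality condition for projection. For a ball, taking $y=0$ shows that $x$ is not on the boundary. At an interior point, the inequality forces $T(x)=0$. ∎

**Lemma 2.** *For every $\tau>0$ there are a finite set $V\subseteq\mathbb S$, a coloring of $V$ with $d$ colors, and continuous functions $\lambda_v:\mathbb S\to[0,1]$ summing to $1$, with the following property. For every $u\in\mathbb S$, the points of $V(u)=\{v:\lambda_v(u)>0\}$ have distinct colors and lie within distance $\tau$ of $u$.*

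*Moreover, given an open cover $(O_f)_{f\in\mathcal F}$ of $\mathbb S$, for small $\tau$ we can choose $f_v\in\mathcal F$ so that $u\in O_{f_v}$ whenever $v\in V(u)$.*

*Proof.* Take the barycentric subdivision of a sufficiently fine triangulation of the boundary of the cross-polytope. Color each vertex by the dimension of the face whose barycenter it is. The vertices of each simplex then have distinct colors in $\{0,\dots,d-1\}$. Transfer the vertices and their barycentric coordinate functions to $\mathbb S$ by radial projection. The last claim follows from the Lebesgue number lemma. ∎

**Lemma 3.** *Let $r\ge1$, $j=\lceil d/r\rceil$, and $\delta>0$. There is a continuous map $G:\mathbb B\to K$ such that every value of $G$ is the expected impact of a lottery over at most $r$ $j$-merges, and*
$$u^\top G(u)\ge h(u)-j\rho(u)-\delta\qquad\text{for all }u\in\mathbb S.$$

*Proof.* *Regret of an average.* We have $L(u,f)=\mathbb E\,\ell_z(u,f(z))$, where
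$$\ell_z(u,x)=(\alpha_z^\top u)_+\,(1-\sigma_z(x))+(-\alpha_z^\top u)_+\,\sigma_z(x).\tag{2}$$
At most one term is nonzero, so $\ell_z(u,\cdot)$ is nonnegative and monotone. Its value at a convex combination of points is therefore at most its largest value at those points, and hence at most the sum of those values. For every convex combination of scores, this gives
$$L\Big(u,\sum_ic_if_i\Big)\le\sum_iL(u,f_i).\tag{3}$$

*Specialists.* By (2), each $L(\cdot,f)$ is $A$-Lipschitz, and hence so is $\rho$. Apply Lemma 2 with $j(2A+1)\tau\le\delta$. For each $v\in V$, choose $f_v\in\mathcal F$ with $L(v,f_v)\le\rho(v)+\tau$. Then
$$L(u,f_v)\le\rho(u)+(2A+1)\tau\qquad\text{for }v\in V(u).\tag{4}$$

*Interpolation.* Split the colors into $r$ possibly empty groups of size at most $j$, and let $V_1,\dots,V_r$ be the corresponding parts of $V$. Define
$$\Lambda_i(u)=\sum_{v\in V_i}\lambda_v(u),\qquad g_i(u)=\sum_{v\in V_i}\frac{\lambda_v(u)}{\Lambda_i(u)}f_v,$$
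$$G(su)=\sum_{i=1}^r\Lambda_i(u)\,\psi\big(s\,g_i(u)\big)\qquad(s\in[0,1],\ u\in\mathbb S),$$
omitting terms with $\Lambda_i(u)=0$. Each $s\,g_i(u)$ is a $j$-merge, because the points of $V(u)$ have distinct colors.

The map $(c_v)\mapsto\psi(\sum_vc_vf_v)$ is bounded, and it is continuous by dominated convergence. Each summand of $G$ is therefore continuous in $(s,u)$, including where $\Lambda_i$ vanishes. At $s=0$ the sum equals $\psi(0)$ for every $u$. Thus $G$ is well defined and continuous on $\mathbb B$. Finally, (3) and (4) give
$$h(u)-u^\top G(u)=\sum_i\Lambda_i(u)\,L(u,g_i(u))\le j\rho(u)+\delta.\qquad∎$$

**Proof of Theorem 1.**

*Parts 1 and 2.* The function $h(u)-j\rho(u)-u^\top p$ is continuous and positive on $\mathbb S$. Choose $\delta>0$ below its minimum, and take $G$ from Lemma 3. Then $u^\top(G(u)-p)>0$ on $\mathbb S$, so Lemma 1 gives $x\in\mathbb B$ with $G(x)=p$. This proves part 2, and part 1 is the case $r=1$. The statements about $\varepsilon$ follow from (1) and $\rho\le\varepsilon h$.

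*Part 3.* Put $\eta=d\varepsilon/2\le\frac12$ and $Z=[d]\times\{0,1\}$. Set
$$q(i,0)=\frac{1-\eta}d,\qquad q(i,1)=\frac\eta d,\qquad\alpha_{(i,0)}=\alpha_{(i,1)}=2d\,\mathbf e_i,$$
where $\mathbf e_i$ is the $i$th coordinate vector. Let $\mathcal F=\{f:\sum_zf(z)=0\}$. Then $K=[-1,1]^d$, $h(u)=\|u\|_1$, and
$$\psi_i(f)=(1-\eta)\tanh\frac{f(i,0)}2+\eta\tanh\frac{f(i,1)}2.$$
Every $f\in\mathcal F$ has an index $i$ with $f(i,1)\le-f(i,0)$. For this index, $\psi_i(f)\le(1-2\eta)\tanh(f(i,0)/2)$. Hence
$$\min_i\psi_i(f)\le1-2\eta=1-d\varepsilon\qquad\text{for all }f\in\mathcal F.\tag{5}$$
In particular, $\rho(\mathbf 1)\ge d\varepsilon=\varepsilon h(\mathbf 1)$.

Conversely, every nonconstant pattern in $\{\pm1\}^Z$ is the sign pattern of some $f\in\mathcal F$. Scaling $f$ approaches the corresponding deterministic policy. Given $u$, take an optimal pattern. If it is nonconstant, then $\rho(u)=0$. Otherwise, flip its entry at $(i,1)$, where $i$ minimizes $|u_i|$. The new pattern is nonconstant and has regret $2\eta|u_i|\le\varepsilon h(u)$. So the representation error is exactly $\varepsilon$.

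In a lottery over $r$ models, some model has probability at least $1/r$. All impact coordinates are at most $1$, so (5) shows that some coordinate of the expected impact is at most $1-d\varepsilon/r$. For $1-d\varepsilon/r<c'<c$, the point $c'\mathbf 1\in\operatorname{int}(cK)$ is therefore unattainable. ∎

The next proof uses the continuation theorem of Browder (1960): *if $C\subseteq\mathbb R^d$ is nonempty, compact, and convex, and $\Phi:[0,1]\times C\to C$ is continuous, then $\{(t,x):\Phi(t,x)=x\}$ has a connected subset meeting both $\{0\}\times C$ and $\{1\}\times C$.*

**Proof of Theorem 2.**

*Equivalences.* Suppose (a) holds and $u$ is generic. Along a sequence of models whose regret tends to $0$, every term (2) tends to $0$. Each score then tends to $+\infty$ or $-\infty$ according to the sign of $\alpha_z^\top u$, which gives (b). Conversely, scaling the parameter in (b) gives $\rho(u)=0$ for generic $u$. Generic preferences are dense and $\rho$ is continuous, so (a) follows.

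Since $0<\sigma_z<1$, every model has positive regret for every $u\ne0$. Thus $\Psi\subseteq\operatorname{int}K$ by (1), and Theorem 1 shows that (a) implies (d). Clearly (d) implies (c), and (c) implies (a).

*Rank.* Assume (b). Fix one witnessing parameter for each of the finitely many generic sign patterns, scaled so that all its scores have absolute value at least $1$. Let $M\ge1$ bound all these absolute values. For $u\ne0$, let $\omega_u$ be the witness for a sufficiently small generic perturbation of $u$. Then
$$\operatorname{sign}(\alpha_z^\top u)\,\beta_z^\top\omega_u\ge1\qquad\text{whenever }\alpha_z^\top u\ne0.$$
At every $\omega$, the Jacobian $J(\omega)$ satisfies
$$u^\top J(\omega)\,\omega_u=\sum_zq(z)\,\sigma_z'(\beta_z^\top\omega)\,(\alpha_z^\top u)(\beta_z^\top\omega_u)>0.$$
So $J(\omega)$ has rank $d$, and each fiber is a manifold of dimension $m-d$.

*Connectedness.* Let $\psi(\omega^0)=\psi(\omega^1)=p$, and put $\omega^t=(1-t)\omega^0+t\omega^1$ for $t\in[0,1]$. Define the positive constants
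$$a=\max_z\|\alpha_z\|,\qquad c_0=\min_{u\in\mathbb S}\max_z|\alpha_z^\top u|,\qquad c_1=\min_{u\in\mathbb S}\big(h(u)-u^\top p\big).$$
Let $\kappa>0$ and $\kappa'$ be the minimum and maximum of $\sigma_z'(\beta_z^\top\omega^t+x)$ over all $z$, $t\in[0,1]$, and $|x|\le M$. Apply Lemma 2 with $\tau$ so small that
$$a\tau<\min(c_0,c_1),\qquad a\tau\max(1,\kappa'M)<c_0\kappa\min_zq(z).$$
Set $g(u)=\sum_v\lambda_v(u)\omega_v$ on $\mathbb S$, and extend $g$ continuously to $\mathbb R^d$ by $g(su)=s\,g(u)$ for $s\geq0$.

Call $z$ *decisive* for $u\in\mathbb S$ if $|\alpha_z^\top u|>a\tau$. In that case $\alpha_z^\top v$ has the same sign as $\alpha_z^\top u$ for all $v\in V(u)$, so
$$\operatorname{sign}(\alpha_z^\top u)\,\beta_z^\top g(u)\ge1.\tag{6}$$

We first claim that
$$u^\top\big(\psi(\omega^t+s\,g(u))-\psi(\omega^t)\big)>0\qquad(u\in\mathbb S,\ s>0,\ t\in[0,1]).\tag{7}$$
Expand the left side as a sum over queries. By (6), every decisive query contributes a nonnegative amount. A query maximizing $|\alpha_z^\top u|$ is decisive and contributes at least $c_0\kappa\min(s,1)\min_zq(z)$. Since $|\beta_z^\top g(u)|\le M$, each choice probability changes by at most $\max(1,\kappa'M)\min(s,1)$. The nondecisive queries therefore contribute at least $-a\tau\max(1,\kappa'M)\min(s,1)$ in total. The choice of $\tau$ gives (7).

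Next consider the regret of $\omega^t+s\,g(u)$ for preference $u$. Nondecisive queries contribute at most $a\tau<c_1$. By (6), the contribution of decisive queries tends to $0$ as $s\to\infty$, uniformly in $t$ and $u$. So at some $s=s_0>0$ the regret is below $c_1$ for all $t$ and $u$. The vector field
$$T_t(x)=\psi(\omega^t+g(x))-p$$
then satisfies $x^\top T_t(x)>0$ on the boundary of $C=s_0\mathbb B$.

Apply Browder's theorem to $\Phi(t,x)=P_C(x-T_t(x))$. By Lemma 1, we obtain a connected set of pairs $(t,x)$ with $T_t(x)=0$ that meets both $t=0$ and $t=1$. By (7), the only zero at either endpoint is $x=0$. The image of this set under $(t,x)\mapsto\omega^t+g(x)$ is thus a connected subset of $\psi^{-1}(p)$ containing $\omega^0$ and $\omega^1$.

*Diffeomorphism.* If (b) holds and $m=d$, each fiber is a connected manifold of dimension zero, hence a point. So $\psi$ is a bijective local diffeomorphism onto $\operatorname{int}K$. Conversely, a diffeomorphism onto $\operatorname{int}K$ forces (d) and $m=d$. ∎

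**Proof of Proposition 1.** Let $p\in\operatorname{int}((1-2\varepsilon_1)K)$. By compactness, there are $\varepsilon'>\varepsilon_1$ and $\delta>0$ with $u^\top p+\delta<(1-2\varepsilon')h(u)$ on $\mathbb S$. The sets
$$O_f=\{u\in\mathbb S:\ \mathbb E|\alpha_z^\top u-f(z)|<2\varepsilon'h(u)\}$$
form an open cover. Take $f_v$ from Lemma 2 and put $g(u)=\sum_v\lambda_v(u)f_v$. By the triangle inequality, $u\in O_{g(u)}$.

For real $a,b$ and $\nu>0$, the logistic link satisfies
$$|a|\,\sigma(-\nu b\operatorname{sign}a)\le|a-b|+1/\nu.$$
Indeed, if $ab\le0$, then $|a|\le|a-b|$. Otherwise the left side is at most $|a-b|+|b|e^{-\nu|b|}$. Using (2), we get $L(u,\nu g(u))\le2\varepsilon'h(u)+1/\nu$.

For $\nu>1/\delta$, the continuous field $T(su)=\psi(s\nu g(u))-p$ on $\mathbb B$ therefore has $u^\top T(u)>0$ on $\mathbb S$. It has a zero by Lemma 1. ∎

## Appendix B: Proofs for Sections 5 and 6

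**Proof of Corollary 1.** By (1), $cK\subseteq\operatorname{int}((1-d\varepsilon)K)$. For each profile $\hat\theta$, Theorem 1 supplies a model with impact $c\bar\mu(\hat\theta)$. Deploying it multiplies both sides of every incentive inequality by $c>0$. ∎

**Proof of Theorem 3.** Let $\gamma>0$ be the minimum of $h(\bar\theta_w)-d\rho(\bar\theta_w)-w^\top b$ over $\Delta_N$. Choose $\delta,t>0$ with $\delta\max_n\|\theta_n\|<\gamma$ and $At<\gamma$. Take $G$ from Lemma 3 with $r=1$, and define a continuous field on $\Delta_N$ by
$$T_n(w)=\theta_n^\top G\Big(\frac{\bar\theta_w}{\max(t,\|\bar\theta_w\|)}\Big)-b_n.$$
If $\|\bar\theta_w\|\ge t$, then Lemma 3 and the positive homogeneity of $h$ and $\rho$ give
$$w^\top T(w)\ge\gamma-\delta\|\bar\theta_w\|>0.$$
If $\|\bar\theta_w\|<t$, we use that $G$ takes values in $K=-K$ and that $w^\top b\le h(\bar\theta_w)-\gamma$. These give
$$w^\top T(w)\ge\gamma-2h(\bar\theta_w)\ge\gamma-At>0.$$

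Lemma 1 yields $w^\star$ with $T(w^\star)^\top(w-w^\star)\ge0$ for all $w\in\Delta_N$. Taking $w=\mathbf e_n$ gives $T_n(w^\star)\ge w^{\star\top}T(w^\star)>0$ for each $n$. The corresponding value of $G$ is the impact of the required merge. ∎

**Proof of Corollary 2.** Apply Theorem 3 with $b_n=\theta_n^\top p-d\delta-\xi$, using $\bar\theta_w^\top p\le h(\bar\theta_w)$. For sharpness, take the instance of Theorem 1(3), with $\theta_n=\mathbf e_n$ for $n\in[d]$, $p=\mathbf 1$, and $\delta=\varepsilon$. Then $\rho(\bar\theta_w)\le\delta$ for all $w$. By (5), every merge leaves some agent with welfare at most $1-d\delta$. ∎

## Appendix C: Proof for Section 7

**Proof of Theorem 4.** Telescoping the Bellman equations shows that a policy $\pi$ with impact $p_\pi$ satisfies
$$h(u)-u^\top p_\pi=\mathbb E_\pi\sum_{t=1}^HD_u(s_t,a_t).\tag{8}$$

*Upper inclusion.* Suppose (8) vanishes for a policy that gives every action positive probability. Then $D_u$ vanishes at all reachable states, so all policies have the same value. Since $0\in K$, the preference $u$ is orthogonal to $K$, and hence $u=0$. Every such policy therefore has impact in $\operatorname{int}K$. This applies to each $\pi_f$. It also applies to the uniform policy, so $h>0$ on $\mathbb S$. Equation (1) continues to hold.

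*An open cover.* By backward induction, $D_u(s,a)$ is continuous in $u$. We claim that $e_u(f,s)$ is upper semicontinuous in $u$. Given $u_i\to u$, pass to a subsequence that realizes the upper limit and on which the maximizing pair $(a,a^\star)$ in Definition 3 is constant. By continuity, $D_u(s,a^\star)=0$. The upper limit is therefore $D_u(s,a)\le e_u(f,s)$.

The maximum defining $R(u,f)$ can be taken over the finitely many deterministic Markov policies, so $R(\cdot,f)$ is also upper semicontinuous.

Let $p\in\operatorname{int}((1-d\varepsilon_{\rm rank})K)$. Choose $\varepsilon'>\varepsilon_{\rm rank}$ and $\delta>0$ with $u^\top p+\delta<(1-d\varepsilon')h(u)$ on $\mathbb S$. The sets $O_f=\{u\in\mathbb S:R(u,f)<\varepsilon'h(u)\}$ form an open cover. Take $f_v$ from Lemma 2 and put $g(u)=\sum_v\lambda_v(u)f_v$.

*Regret of the merged policy.* Let $\gamma>0$ be a lower bound on all positive differences $f_v(s,a)-f_v(s,a')$, of which there are finitely many. Fix $u\in\mathbb S$, a state $s$, and an optimal action $a^\star$. Suppose
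$$D_u(s,a)>\sum_{v\in V(u)}e_u(f_v,s).$$
Then Definition 3 forces $f_v(s,a)\le f_v(s,a^\star)-\gamma$ for every $v\in V(u)$. The same inequality holds for $g(u)$, so $\pi_{\nu g(u)}(a\mid s)\le e^{-\nu\gamma}$ for $\nu>0$. With $C_0=\max_{u\in\mathbb S,\,s}\sum_aD_u(s,a)$, it follows that
$$\sum_a\pi_{\nu g(u)}(a\mid s)\,D_u(s,a)\le\sum_{v\in V(u)}e_u(f_v,s)+C_0e^{-\nu\gamma}.$$
Substituting into (8) and using $|V(u)|\le d$, we obtain
$$h(u)-u^\top\psi(\nu g(u))\le\sum_{v\in V(u)}R(u,f_v)+HC_0e^{-\nu\gamma}\le d\varepsilon'h(u)+HC_0e^{-\nu\gamma}.$$
Choose $\nu$ so that the last term is below $\delta$. For $c\in[0,1]$ and $u\in\mathbb S$, put $T(cu)=\psi(c\nu g(u))-p$. This field is continuous on $\mathbb B$ and satisfies $u^\top T(u)>0$ on $\mathbb S$. By Lemma 1, $p\in\psi(\mathcal F)$.

*Remaining claims.* If $f$ scores all optimal actions strictly above all suboptimal ones, then $e_u(f,\cdot)=0$. The stated condition therefore gives $\varepsilon_{\rm rank}=0$.

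For sharpness, view the instance of Theorem 1(3) as a one-step process in which the second action has feature vector and score zero. If $f$ has no ties, then $R(u,f)$ is the regret of the deterministic policy that follows the signs of $f$. The patterns used in that proof show that $\varepsilon_{\rm rank}\le\varepsilon$. A coefficient smaller than $d$ would then contradict (5). ∎
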